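# How Parsimonious Can Tensor Discriminant Analysis Be? Storage Limits in the Two-Class Envelope Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tensor envelopes can make the sample size needed for classification independent of the dimension, yet the fitted rule still stores a basis for every mode. We ask how much of this must be kept. We study the centred, balanced two-class tensor normal envelope model with bounded order and envelope dimensions, well-conditioned covariance factors, a signal of constant size and an eigengap. For every shape with at least three entries per mode, we determine up to constants the number of bits needed for a given excess risk. For a $d\times\cdots\times d$ tensor of order $M\ge3$, $O(\log d)$ bits give excess risk $O(1/n+d^{2-M})$, because a test tensor can estimate its own envelope. Accurate affine rules need order $d$ bits, and so does any rule that improves on the order $d^{2-M}$. Matrices behave differently. In a spiked submodel, $o(d)$ bits give asymptotically chance-level error however strong the fixed spikes are, unless the row and column spikes balance. For square matrices with equal large spikes, $O(\log d)$ bits nearly attain the Bayes error.

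*Key words and phrases:* Dimension reduction; Linear discriminant analysis; Minimax lower bound; Storage; Tensor envelope.

## 1. Introduction

Classifiers for array-valued data rely on structure to keep their size manageable. Envelopes (Cook et al. 2010) do so by placing the signal in a small reducing subspace of the covariance. They were extended to tensor regression by Li & Zhang (2017) and to discriminant analysis by Zhang & Mai (2019). Wang, Wang & Zhang (2024) combined these ideas in the model of Discriminant Analysis with Tensor Envelope (DATE). For their decomposition-based estimator DATE-D, they state the rate $(1+\eta)/\sqrt n$, where $\eta^2$ is the length of the longest mode divided by the product of the other lengths.

That result concerns the number of observations. The size of the fitted classifier still grows with every mode. Like DATE, the sparse method of Pan et al. (2019) and the Tucker method of Chen et al. (2024) produce affine rules. Chen et al. prove minimax optimality in the sample size, without a restriction on storage.

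A separate literature studies learning under limits on information. Zhu & Lafferty (2014) find the trade-off between storage and risk for Gaussian means. Brown et al. (2021) and Feldman et al. (2025) bound from below how much a classifier must memorize about its training sample. These works do not treat a test observation that is itself informative enough to estimate most of the parameters.

That is the situation in the DATE model. The many fibers that make the envelope easy to estimate from the training data are also present in the tensor being classified. Under the two-class assumptions of Section 2.2, we obtain three results.

1. Excess risk of order $\epsilon$ requires, and can be attained with, a number of bits of order
$$H(\epsilon)=\log\frac p\epsilon+\sum_{m=1}^Mp_m\log_+\frac{\min(1,\,p_m/p_{-m})}{\epsilon}.\tag{1.1}$$
Here $p_m$ is the length of mode $m$, $p=\prod_mp_m$ and $p_{-m}=p/p_m$. When the sum vanishes, this is exponentially less than any affine rule requires.
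2. For matrices, a fixed improvement on guessing requires, in the worst case, storage linear in the longer side. This is so even in square models where a single matrix reveals both envelopes to within a small angle.
3. In the spiked matrix submodel, that lower bound excludes one relation between the two spikes. A square example shows that the exclusion is necessary.

Wang et al. distinguish vectors from arrays of order at least two. For storage, the dividing line lies between orders two and three. To our knowledge, these are the first storage bounds for envelope classification.

Several tools are borrowed. Coding with side information is due to Wyner & Ziv (1976), and its colouring form to Witsenhausen (1976). We use the sketches of Alon et al. (1999). Hadar et al. (2019) and Feldman et al. (2025) use strong data processing for information lower bounds, and Hatami et al. (2023) use the Borsuk–Ulam theorem for sign-rank. Adapting a model to its test input is known as test-time training (Sun et al. 2020). The main new steps are Lemma 1, which controls the projection of a tensor onto subspaces estimated from that same tensor, and the comparison argument for Theorem 3.

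Section 2 gives the model, Section 3 the classifier and Section 4 the theorems. Section 5 discusses their scope. All proofs are in the Supplementary Materials that follow the references.

## 2. Background

### 2.1 Notation

Tensors lie in $\mathbb R^{p_1\times\cdots\times p_M}$, with $p_1\ge\cdots\ge p_M\ge3$, and are identified with their vectorizations. Put $\eta_m^2=p_m/p_{-m}$ and $\eta=\max_m\eta_m$. We write $X_{(m)}$ for the mode-$m$ matricization and $\circ$ for the outer product. The Tucker product is $[\![X;Q]\!]=[\![X;Q_1,\dots,Q_M]\!]=(Q_M\otimes\cdots\otimes Q_1)X$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. Set
$$S_m(X)=X_{(m)}X_{(m)}^T/p_{-m}.$$

Let $S$ be symmetric with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $I$ be a set of positions in this list. Then $\Pi_I(S)$ is the projection onto the corresponding eigenvectors, and $\operatorname{gap}_I(S)=\min_{i\in I,j\notin I}|\lambda_i-\lambda_j|$. Ties are always broken by a fixed measurable rule.

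### 2.2 The DATE Model

Let $Y$ be uniform on $\{-1,1\}$ and
$$X\mid Y\sim N(Y\mu,\Sigma),\qquad\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1.\tag{2.1}$$
The Bayes rule is $\operatorname{sign}\langle B,X\rangle$, where $B=\Sigma^{-1}\mu$. The mode-$m$ envelope is the smallest reducing subspace of $\Sigma_m$ containing the columns of $B_{(m)}$.

Fix $M\ge2$, $u\ge2$ and $\kappa\ge3$. Let $\mathcal M$ be the set of parameters satisfying the following conditions.

- (B1) The eigenvalues of each $\Sigma_m$ lie in $[1/\kappa,\kappa]$.
- (B2) $1/\kappa\le\|\mu\|\le\kappa$.
- (B3) Each envelope has dimension at most $u$. The eigenvalues of $\Sigma_m$ on the envelope differ by at least $1/\kappa$ from those on its orthogonal complement.

For model (2.1) with bounded envelope dimensions, these follow from assumptions (A1)–(A4) of Wang et al. (2024), for suitable $\kappa$. The overall mean is zero, as in their main simulation design. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $(M,u,\kappa)$ and may change between occurrences.

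## 3. Discriminant Analysis with Limited Storage

### 3.1 Storage Schemes

**Definition 1.** *A $b$-bit scheme consists of a list of at most $2^b$ measurable classifiers $\phi_j:\mathbb R^p\to\{-1,1\}$, fixed before the data are seen, and a possibly randomized rule that selects an index $T$ from $n\ge1$ independent training pairs.*

Thus $b$ measures what is retained between training and prediction. The fixed program and its working memory are not counted. Let $\operatorname{Ex}(\phi)$ be the error of $\phi$ on a new observation minus the Bayes error, and define
$$\mathcal R(n,b)=\inf_{b\text{-bit schemes}}\ \sup_{\mathcal M}\ \mathrm E\operatorname{Ex}(\phi_T).$$

### 3.2 A Self-projecting Classifier

Put
$$\Lambda_m=\Sigma_m\prod_{l\ne m}\frac{\operatorname{tr}\Sigma_l}{p_l},\qquad\delta=\kappa^{-M},\qquad\bar u=4u\kappa^{2M}.$$
When $\eta_m$ is small, $S_m(X)$ is close to $\Lambda_m$. This alone does not justify projecting $X$ onto eigenvectors of $S_m(X)$, since $X$ has norm of order $\sqrt p$ and the eigenvectors depend on it. The next lemma supplies the justification.

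**Lemma 1.** *Let $X$ follow (2.1) with a parameter in $\mathcal M$. Let $\mathcal S$ be a nonempty set of modes with $\bar\eta=\max_{m\in\mathcal S}\eta_m\le c$. For $m\in\mathcal S$, fix $I_m$ with $|I_m|\le\bar u$ and $\operatorname{gap}_{I_m}(\Lambda_m)\ge\delta/4$, and set*
$$P_m^\circ=\Pi_{I_m}(\Lambda_m),\qquad\hat P_m=\Pi_{I_m}\{S_m(X)\}.$$
*For $m\notin\mathcal S$, let $\hat P_m=P_m^\circ$ be any fixed orthogonal projection of rank at most $\bar u$. Put $D(X)=[\![X;\hat P]\!]-[\![X;P^\circ]\!]$. Then there is an odd, locally Lipschitz map $F$, with Jacobian $\nabla F$, such that*
$$\Pr\{F(X)\ne D(X)\}+\mathrm E\|F(X)\|^2+\mathrm E\|\nabla F(X)\|^2\le C\bar\eta^2.$$

The test tensor therefore supplies its own material part. It does not tell us which direction in the envelope points to which class. We record that direction with a sketch.

For any $L$, there is an indexed family $\mathcal G_L$ of at most $(2pL)^4$ matrices of size $p\times L$ such that the entries of a uniformly drawn member are four-wise independent and uniform on $\{\pm L^{-1/2}\}$. It is obtained from polynomials of degree at most three over a binary field. Expanding the square gives, as in Alon et al. (1999),
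$$\mathrm E\,GG^T=I,\qquad\mathrm E(x^TGG^Ty-x^Ty)^2\le2\|x\|^2\|y\|^2/L.\tag{3.1}$$

Fix a small target $\epsilon$. Call mode $m$ *short* if $\eta_m^2\le3\epsilon$, and *long* otherwise. Training has four steps.

1. **Select positions.** For $i\le N=\lfloor n/4\rfloor$, let $Z^i=(Y^{2i}X^{2i}-Y^{2i-1}X^{2i-1})/\sqrt2$, and set $\tilde\Lambda_m=N^{-1}\sum_iS_m(Z^i)$. Cut its ordered eigenvalues into blocks at every gap larger than $\delta/2$. Let $I_m$ be the union of the blocks with at most $u$ members, and let $\tilde P_m=\Pi_{I_m}(\tilde\Lambda_m)$. If some $I_m$ is empty or has more than $\bar u$ members, output a constant classifier.

2. **Code the long modes.** For each long mode and each rank up to $\bar u$, fix a maximal $\sqrt\epsilon$-separated set of projections of that rank. Put
$$r_m^2=\min\{1,\ (p_m+\log(1/\epsilon))/p_{-m}\}.$$
Colour the set greedily so that distinct points within distance $2C_0r_m$ have different colours, where $C_0$ is a large constant. Let $\check P_m$ be the point of rank $|I_m|$ nearest to $\tilde P_m$. For short modes, put $\check P_m=\tilde P_m$.

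3. **Fit the core.** Let $V$ be an orthonormal basis of the range of $\check P_M\otimes\cdots\otimes\check P_1$. From the unused observations, compute the sample mean $\bar z$ and sample covariance $\hat\Omega$ of $Y^iV^TX^i$. Clip the eigenvalues of $\hat\Omega$ to $[\kappa^{-M},\kappa^M]$. Let $\tilde B$ be the projection of $V\hat\Omega^{-1}\bar z$ onto the ball of radius $\kappa^{M+1}$.

4. **Sketch.** With $L=16\bar u^{2M}$, draw $G$ uniformly from the members of $\mathcal G_L$ satisfying $\|V^TGG^TV-I\|\le1/2$. Here and below, $\bar u$ is rounded up if necessary. Obtain $w$ by rounding each coordinate of $G^TV(V^TGG^TV)^{-1}V^T\tilde B$ to a multiple of $\sqrt\epsilon$.

We store only the sets $I_m$, the colours of $\check P_m$ for the long modes, the index of $G$, and $w$.

To classify $X$, compute $\Pi_{I_m}\{S_m(X)\}$ for every mode. For a short mode, call this $\hat P_m$. For a long mode, let $\hat P_m$ be the nearest net point of rank $|I_m|$ with the stored colour. Return
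$$\operatorname{sign}\big\langle Gw,\ [\![X;\hat P_1,\dots,\hat P_M]\!]\big\rangle.\tag{3.2}$$
DATE-D selects eigenvectors and keeps them. For short modes, this procedure keeps only their positions in the spectrum.

## 4. Theory

### 4.1 Optimal Storage and Sample Size

Recall $H(\epsilon)$ from (1.1).

**Theorem 1.** *Let $0<\epsilon\le1/3$. If $n\ge(1+\eta^2)/\epsilon$ and $b\ge CH(\epsilon)$, then $\mathcal R(n,b)\le C\epsilon$.*

**Theorem 2.** *Let $0<\epsilon\le1/3$. If $\mathcal R(n,b)\le c\epsilon$, then $n\ge(1+\eta^2)/\epsilon$ and $b\ge cH(\epsilon)$.*

The smallest sample size and the smallest storage are therefore attained together, up to constants. Extra observations cannot replace missing bits. With unlimited storage, the rate is $\min\{1,(1+\eta^2)/n\}$, the square of the excess-error rate stated by Wang et al. (2024).

The saving in storage depends on the nonlinearity of (3.2).

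**Proposition 1.** *Let $0<\epsilon\le1/3$. If a scheme lists only signs of affine functions and has expected excess risk at most $c\epsilon$ throughout $\mathcal M$, then $b\ge c\,p_1\log(1/\epsilon)$.*

For each shape in Table 1, affine rules thus need at least order $d\log(1/\epsilon)$ bits.

| Shape | Order of $H(\epsilon)$ |
|---|---|
| $d\times d$ | $d\log(1/\epsilon)$ |
| $d\times d\times k$, with $3\le k\le d$ | $\log(d/\epsilon)+d\log_+\{1/(k\epsilon)\}$ |
| $d\times\cdots\times d$, of order $M\ge3$ | $\log(d/\epsilon)+d\log_+(d^{2-M}/\epsilon)$ |

Table 1: Optimal storage for excess risk of order $\epsilon$.

**Corollary 1.** *Let $M\ge3$ and $p_1=\cdots=p_M=d$. For all $n\ge1$ and $C\log d\le b\le cd$,*
$$\mathcal R(n,b)\asymp n^{-1}+d^{2-M}.$$

For $n\le d^{M-2}$, logarithmic storage attains the unrestricted minimax rate. For larger $n$, the risk stays at order $d^{2-M}$ until the storage is increased exponentially, to at least order $d$.

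### 4.2 Matrix Predictors

A matrix always has $\eta\ge1$, so Theorem 2 requires order $p_1$ bits for small excess risk. One might still expect a small classifier to be useful when the eigengap is large, since one square matrix then gives good estimates of both envelopes. To examine this, consider
$$\mu=\theta\gamma_1\gamma_2^T,\qquad\Sigma_m=I+\omega_m\gamma_m\gamma_m^T,\qquad\|\gamma_m\|=1,\tag{4.1}$$
with known $\theta,\omega_1,\omega_2>0$. Up to scale, this includes covariance design (C1) of Wang et al. (2024) with one-dimensional envelopes. The Bayes error is $\Phi[-\theta\{(1+\omega_1)(1+\omega_2)\}^{-1/2}]$.

**Theorem 3.** *In model (4.1), suppose that for some $\nu>0$,*
$$\left|\frac{p_1-1}{\omega_1}-\frac{p_2-1}{\omega_2}\right|\ge\nu p_1.\tag{4.2}$$
*Let $\gamma_1,\gamma_2$ be independent and uniform on their spheres. For every $n$ and every $b$-bit scheme,*
$$\Pr\{\phi_T(X)\ne Y\}\ge\frac12-C\sqrt{\frac{b+1}{p_1}},$$
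*where $C$ depends only on $(\theta,\omega_1,\omega_2,\nu)$.*

The choice $(\theta,\omega_1,\omega_2)=(1,1,2)$ lies in $\mathcal M$ and satisfies (4.2) with $\nu=1/3$ for every shape. Hence $o(p_1)$ bits give worst-case error at least $1/2-o(1)$ for all matrix shapes.

Condition (4.2) cannot be dropped.

**Theorem 4.** *In model (4.1), let $p_1=p_2=d$ and $\omega_1=\omega_2=\omega$. There are an absolute constant $C$ and a constant $C'=C'(\theta,\omega)$ such that, for $n,d\ge C'$, some scheme with at most $C'\log d$ bits has expected excess risk at most $C\omega^{-1/2}$ for all $\gamma_1,\gamma_2$.*

For example, choose $\theta$ so that the Bayes error is 2%, and let $n,d\to\infty$. With equal and sufficiently large fixed spikes, $O(\log d)$ bits give error below 3%. If one spike is changed by any fixed nonzero amount, every scheme with $o(d)$ bits has error tending to 50% in the setting of Theorem 3.

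An informal explanation comes from outlying singular values, which Ding & Yang (2021) study for spiked separable covariances. A strong row spike and a strong column spike each produce one. When the two outliers are separated, their singular vectors hardly interact. When they coincide to first order, the coordinate $\gamma_1^TX\gamma_2$ governs how they mix, and its sign becomes visible in the leading singular pair.

## 5. Conclusion and Extensions

In the two-class DATE model, the basis of mode $m$ need not be stored when $p_m/p_{-m}$ is at most the target excess risk. This gives logarithmic storage for balanced tensors of order at least three, down to risk $d^{2-M}$. Matrices admit no such worst-case saving.

The upper bounds assume normality, two equally likely classes with opposite means, and known constants $(u,\kappa)$. The worst-case lower bounds also hold for any larger model. The classifier runs in polynomial time when every mode is short, whereas our code for long modes uses nets of exponential size. We have not determined sharp constants or treated more than two classes.

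# Supplementary Materials

## S1. Preliminary Facts

**Spectral projections.** Where $\operatorname{gap}_I(S)\ge g>0$, the map $\Pi=\Pi_I$ is smooth. In terms of the eigenvectors $v_i$ of $S$,
$$\mathrm d\Pi=\sum_{i\in I,\,j\notin I}\frac{v_i^T(\mathrm dS)v_j}{\lambda_i-\lambda_j}(v_iv_j^T+v_jv_i^T).\tag{S1}$$
Thus $\mathrm d\Pi=\Pi\,\mathrm d\Pi+\mathrm d\Pi\,\Pi$ and $\|\mathrm d\Pi\|\le\sqrt2\|\Pi\,\mathrm dS\|/g$. If $|I|\le\bar u$ and $g=\delta/4$, then for every symmetric $S'$,
$$\|\Pi_I(S')-\Pi_I(S)\|\le C\min(1,\|S'-S\|_{\rm op}).\tag{S2}$$
Indeed, if $\|S'-S\|_{\rm op}\le g/4$, integrate (S1) along the segment, where the gap stays at least $g/2$. Otherwise use the rank bound.

**Concentration.** Let $Z^1,\dots,Z^N$ be independent $N(0,\Sigma)$ tensors, let $t\ge0$, and put $x=(p_m+t)/(Np_{-m})$. With probability at least $1-2e^{-t}$,
$$\Big\|N^{-1}\sum_iS_m(Z^i)-\Lambda_m\Big\|_{\rm op}\le C(\sqrt x+x).\tag{S3}$$
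For a fixed unit vector, the quadratic form is an average of $Np_{-m}$ independent centred $\chi_1^2$ variables with bounded weights. Bernstein's inequality and a $1/4$-net prove (S3).

For $N=1$, (S3) also holds with $X=Y\mu+Z$ in place of $Z$. This follows from $1/p_{-m}\le x$ and
$$\|S_m(X)-S_m(Z)\|_{\rm op}\le(2\kappa\|Z_{(m)}\|_{\rm op}+\kappa^2)/p_{-m}.$$

**Lemma S1.** *For a parameter in $\mathcal M$ and any odd, locally Lipschitz $\xi:\mathbb R^p\to\mathbb R$,*
$$\mathrm E\,\xi(X)^2\le C\,\mathrm E\|\nabla\xi(X)\|^2,\qquad\operatorname{Ex}\big[\operatorname{sign}\{\langle B,\cdot\rangle+\xi\}\big]\le C\,\mathrm E\|\nabla\xi(X)\|^2.$$

*Proof.* Whiten and rotate, which changes gradient norms by bounded factors. Then $X=(t,z)$, where $z$ is standard normal and independent of $t$, and $t$ has density
$$f(t)=\{\varphi(t-\Delta)+\varphi(t+\Delta)\}/2,\qquad\Delta^2=\langle B,\mu\rangle\in[c,C].$$
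Also $\langle B,X\rangle=\Delta t$.

For a function $g$ of $t$, the difference between its means under the two components is $\int g'(t)\{\Phi(t+\Delta)-\Phi(t-\Delta)\}\,\mathrm dt$. The expression in braces is at most $Cf(t)$. Combining this with the Gaussian Poincaré inequality in each component gives $\operatorname{Var}_f(g)\le C\,\mathrm E_f(g'^2)$. Poincaré inequalities tensorize, and $\mathrm E\xi=0$ by symmetry. This proves the first claim.

Since $\mathrm E(Y\mid X)=\tanh(\Delta t)$, the excess risk is at most
$$\mathrm E\big[\min(1,\Delta|t|)\,1\{\Delta|t|\le|\xi|\}\big].$$
The region $|t|>1$ contributes at most $\mathrm E\xi^2/\Delta^2$. Given $z$, the region $|t|\le1$ contributes at most
$$\Delta^{-1}\sup_{|t|\le1}\xi(t,z)^2\le C\int_{-1}^1\{\xi^2+(\partial_t\xi)^2\}\,\mathrm dt.$$
Now use $f\ge c$ on $[-1,1]$ and the first claim. ∎

## S2. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $d=\max_{m\in\mathcal S}p_m$ and $q=p/d$. Then $\bar\eta^2=d/q$, and $p_{-m}\ge q$ for $m\in\mathcal S$. Put
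$$\tau(X)=\max_{m\in\mathcal S}\|S_m(X)-\Lambda_m\|_{\rm op}.$$
By (S3), $\mathrm E\tau^2\le C\bar\eta^2$ and $\Pr(\tau>\delta/32)\le Ce^{-cq}\le C\bar\eta^2$.

Let $\chi$ equal 1 for $\tau\le\delta/32$, equal 0 for $\tau\ge\delta/16$, and be linear in $\tau$ between these values. Define $F=\chi D$. On $\{\tau\le\delta/16\}$ the relevant gaps are at least $\delta/8$, so $F$ is locally Lipschitz. It is odd because each $S_m$ is even. The bound on $\Pr(F\ne D)$ has just been shown.

On the same set, $\|X_{(m)}\|_{\rm op}\le C\sqrt{p_{-m}}$ for $m\in\mathcal S$. Hence $\|\mathrm dS_m\|\le Cq^{-1/2}\|\mathrm dX\|$, and (S1) gives
$$|\mathrm d\chi|+\|\mathrm d\hat P_m\|\le Cq^{-1/2}\|\mathrm dX\|.\tag{S4}$$

Let $K$ be the supremum of $\langle X,x_1\circ\cdots\circ x_M\rangle$ over unit vectors, with $x_m$ restricted to the range of $P_m^\circ$ for $m\notin\mathcal S$. A product of $1/(2M)$-nets has at most $e^{Cd}$ points and approximates this supremum within a factor of two. Each inner product is sub-Gaussian with bounded constant, so $\mathrm EK^2\le Cd$. Singular value decompositions show that
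$$\|[\![X;Q]\!]\|\le CK\prod_m\|Q_m\|_{\rm op}\tag{S5}$$
whenever every $Q_m$ has rank at most $\bar u$ and $Q_m=P_m^\circ$ outside $\mathcal S$.

Using $\mathrm d\hat P_m=\hat P_m\mathrm d\hat P_m+\mathrm d\hat P_m\hat P_m$, we have almost everywhere
$$\begin{aligned}\mathrm dF={}&D\,\mathrm d\chi+\chi\big\{[\![\mathrm dX;\hat P]\!]-[\![\mathrm dX;P^\circ]\!]\big\}\\&+\chi\sum_{m\in\mathcal S}[\![X;\hat P_1,\dots,\hat P_m\mathrm d\hat P_m,\dots,\hat P_M]\!]+\chi\sum_{m\in\mathcal S}[\![X;\hat P]\!]\times_m\mathrm d\hat P_m.\end{aligned}$$
View these four terms as linear maps of $\mathrm dX$.

- The first has rank at most one and operator norm at most $CKq^{-1/2}$, by (S4) and (S5).
- The second has Frobenius norm at most $C\sum_m\|\hat P_m-P_m^\circ\|\le C\tau$, by (S2).
- The third takes values in the range of $\hat P_M\otimes\cdots\otimes\hat P_1$, so its rank is at most $\bar u^M$. Its operator norm is at most $CKq^{-1/2}$.
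- The fourth has rank at most $M\bar ud$, because (S1) confines $\mathrm d\hat P_m$ to a space of dimension at most $\bar up_m$. Its operator norm is at most $Cq^{-1/2}(\|F\|+\|[\![X;P^\circ]\!]\|)$.

A squared Frobenius norm is at most the rank times the squared operator norm. Also $\mathrm E\|[\![X;P^\circ]\!]\|^2\le C$. Therefore
$$\mathrm E\|\nabla F\|^2\le C\bar\eta^2(1+\mathrm E\|F\|^2),$$
and the right side is finite because $\|F\|\le CK$. Lemma S1, applied to each coordinate, gives $\mathrm E\|F\|^2\le C\,\mathrm E\|\nabla F\|^2$. For small $\bar\eta$, these two inequalities prove the result. ∎

*Proof of Theorem 1.* We may assume that $\epsilon$ is below a small constant, since otherwise a constant classifier suffices. We use the scheme of Section 3.2.

*Positions.* The $Z^i$ are independent $N(0,\Sigma)$ tensors. Let $\mathcal A$ be the event that $\|\tilde\Lambda_m-\Lambda_m\|_{\rm op}\le\delta/8$ for all $m$. By (S3) and the assumption on $n$,
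$$\Pr(\mathcal A^c)\le C\epsilon,\qquad\mathrm E\|\tilde\Lambda_m-\Lambda_m\|_{\rm op}^2\le C\epsilon.$$

The envelope eigenvalues of $\Lambda_m$ are separated from the others by at least $\delta$. On $\mathcal A$, Weyl's inequality has three consequences.

- Every boundary between envelope and non-envelope positions is cut, so $I_m$ contains all envelope positions.
- Every cut has population gap at least $\delta/4$, so $\operatorname{gap}_{I_m}(\Lambda_m)\ge\delta/4$.
- There are at most $4\kappa^{2M}$ blocks, so $|I_m|\le\bar u$.

Put $P_m=\Pi_{I_m}(\Lambda_m)$. On $\mathcal A$ we have $[\![B;P]\!]=B$. By (S2) and the choice of nets,
$$\mathrm E\,1_{\mathcal A}\sum_m\|\check P_m-P_m\|^2\le C\epsilon.\tag{S6}$$

*Core.* Let $B_V=V(V^T\Sigma V)^{-1}V^T\mu$. Given $V$, Step 3 estimates a Gaussian mean and covariance in dimension at most $\bar u^M$. Clipping and truncation are projections onto convex sets containing their targets. Hence $\mathrm E(\|\tilde B-B_V\|^2\mid V)\le C/n$.

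The vector $B_V$ is the projection of $B$ onto the span of $V$ in the inner product given by $\Sigma$. Thus $\|B_V-B\|\le C\|[\![B;\check P]\!]-B\|$. With (S6), this yields
$$\mathrm E\,1_{\mathcal A}\|\tilde B-B\|^2\le C\epsilon.\tag{S7}$$

*Sketch.* By (3.1), a uniform member of $\mathcal G_L$ satisfies $\mathrm E\|V^TGG^TV-I\|^2\le1/8$. At least half of the family is therefore admissible in Step 4. For admissible $G$,
$$\|w\|\le C,\qquad\|[\![Gw;\check P]\!]-\tilde B\|\le C\sqrt\epsilon.\tag{S8}$$
Conditioning on admissibility at most doubles a nonnegative expectation. So, given the training data, any matrix $J$ not depending on $G$ satisfies
$$\mathrm E_G\|JGw\|^2\le C\,\mathrm E_G\|JG\|^2\le C\|J\|^2.\tag{S9}$$

*Decoding.* For a long mode, $r_m\ge\sqrt\epsilon$. Apply (S2) and (S3), with $t=\log(1/\epsilon)$, to the training sample and to the test tensor. Outside an event of probability $C\epsilon$, every long mode satisfies
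$$\|\Pi_{I_m}\{S_m(X)\}-\check P_m\|\le C_0r_m.$$
Other points of the same colour are more than $2C_0r_m$ from $\check P_m$. The decoder then returns $\check P_m$.

*Risk.* Condition on training data in $\mathcal A$. Let $P_m^\circ=P_m$ for short modes and $P_m^\circ=\check P_m$ for long modes. Take $F$ from Lemma 1, or $F=0$ if no mode is short. This map does not depend on $G$. Outside events of total probability $C\epsilon$, the score in (3.2) equals $\langle B,X\rangle+\xi(X)$, where
$$\xi(X)=\langle[\![Gw;P^\circ]\!]-B,X\rangle+\langle Gw,F(X)\rangle.$$
This function is odd. Apply (S8), and apply (S9) to $J=\bigotimes_mP_m^\circ-\bigotimes_m\check P_m$ and to $J=(\nabla F)^T$. We obtain
$$\mathrm E_{G,X}\|\nabla\xi\|^2\le C\Big\{\sum_m\|P_m^\circ-\check P_m\|^2+\epsilon+\|\tilde B-B\|^2+\mathrm E_X\|\nabla F\|^2\Big\}.$$
Lemmas 1 and S1, with (S6) and (S7), now give expected excess risk at most $C\epsilon$.

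*Storage.* The positions, the index of $G$ and the vector $w$ take $C\log(p/\epsilon)$ bits.

For a long mode, the number of colours is at most the largest number of net points within $2C_0r_m$ of a net point. Each difference from that point can be written $U_1U_2^T$, with factors of size $p_m\times2\bar u$ satisfying $\|U_1\|\le\sqrt{2\bar u}$ and $\|U_2\|\le2C_0r_m$. Covering these two Euclidean balls bounds the number by $(Cr_m/\sqrt\epsilon)^{4\bar up_m}$.

Finally, $r_m^2\le\min(1,\eta_m^2)\{1+\log(1/\epsilon)/p_m\}$, and $\min(1,\eta_m^2)\ge3\epsilon$ for a long mode. Its colour therefore takes at most
$$Cp_m\log\{\min(1,\eta_m^2)/\epsilon\}+C\log(1/\epsilon)$$
bits. The total is at most $CH(\epsilon)$. ∎

## S3. Proofs of Theorem 2, Proposition 1 and Corollary 1

Fix a mode $m$, and let $e_1$ denote a first coordinate vector. For a unit vector $\gamma\in\mathbb R^{p_m}$, consider
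$$\Sigma_m=I+\gamma\gamma^T,\qquad\Sigma_l=I+e_1e_1^T\ \ (l\ne m),\qquad\mu=e_1\circ\cdots\circ\gamma\circ\cdots\circ e_1.\tag{S10}$$
These parameters lie in $\mathcal M$. Let $x$ be the mode-$m$ fiber whose other indices all equal one. Then
$$x\mid Y\sim N\{Y\gamma,\sigma^2(I+\gamma\gamma^T)\},\qquad\sigma^2=2^{M-1}.$$
The remaining fibers, collectively $X_0$, are independent of $(x,Y)$. They are centred, and their covariances are known multiples of $I+\gamma\gamma^T$. The Gaussian divergence formula bounds the Kullback–Leibler divergence between two laws of $(X,Y)$ by $Cp_{-m}\|\gamma-\gamma'\|^2$.

Let $\ell_\gamma(\psi)$ be the excess risk of a classifier $\psi$ based on $x$. Then $\operatorname{Ex}(\phi)=\mathrm E\,\ell_\gamma\{\phi(\cdot,X_0)\}$. For every $\psi$,
$$\ell_\gamma(\psi)+\ell_{\gamma'}(\psi)\ge c_1\|\gamma-\gamma'\|^2.\tag{S11}$$
To see this, take a plane containing $\gamma$ and $\gamma'$, and let $\alpha$ be their angle. The component of $x$ orthogonal to the plane is independent of the rest and has the same law under both parameters, so we may condition on it. In the plane, the two Bayes rules disagree on a wedge of angle $\alpha$. Consider its middle third at radii between 1 and 2, which has area $\alpha/2$. There both densities are at least $c$, and both values of $|\mathrm E(Y\mid x)|$ are at least $c\alpha$. At each such point $\psi$ disagrees with one Bayes rule. This proves (S11).

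*Proof of Theorem 2.* Take a scheme with worst-case expected excess risk at most $\epsilon'=2c\epsilon$. Put $s=(5\epsilon'/c_1)^{1/2}=\beta\sqrt\epsilon$. The constant $\beta$ can be made as small as needed by decreasing $c$.

*The mode terms.* For $s\le r\le1/2$, the ball of radius $r$ in $\mathbb R^{p_m-1}$ contains an $s$-separated set of size at least $(r/s)^{p_m-1}$. Lift it to a hemisphere, where its diameter is at most $4r$, and draw $\gamma$ uniformly from it.

With probability at least $1/2$, the classifier $\phi_T(\cdot,X_0)$ has $\ell_\gamma\le2\epsilon'$. By (S11), it then has $\ell_{\gamma'}\ge3\epsilon'$ at every other point of the set. Thus $(T,X_0)$ identifies $\gamma$ with probability at least $1/2$.

The information in $X_0$ about $\gamma$ is at most $Cp_{-m}r^2$. The additional information in $T$ is at most both its entropy and the information in the training sample. Fano's inequality and $p_m\ge3$ give
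$$\frac{p_m}3\log\frac rs\le1+Cp_{-m}r^2+\min(b,\ Cnp_{-m}r^2).\tag{S12}$$
If $\eta_m^2>\epsilon$, take $r=\min(1,\eta_m)/2$. For small $\beta$, the term $(p_m/3)\log\{1/(2\beta)\}$ absorbs $1+Cp_m$, leaving
$$b\ge\frac{p_m}6\log\frac{\min(1,\eta_m^2)}\epsilon.$$
For any mode, taking $r=e^2s$ instead gives $p_m/3\le C(n+1)p_{-m}\beta^2\epsilon$. Hence $n\ge2\eta_m^2/\epsilon$ for small $\beta$.

*The accuracy term.* Modify (S10) with $m=1$ as follows. Set $\Sigma_1=\operatorname{diag}(2,3,1,\dots,1)$ and $\mu=(\Sigma_1\gamma)\circ e_1\circ\cdots\circ e_1$, where $\gamma$ lies on the unit circle in the first two coordinates. These parameters also lie in $\mathcal M$.

The Bayes rule is again $\operatorname{sign}(\gamma^Tx)$, and the proof of (S11) applies. We choose $c_1$ to serve both families. Now $X_0$ carries no information, and the divergence per observation is at most $C\|\gamma-\gamma'\|^2$. The same argument on an arc of length $r\le1$ gives
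$$\tfrac12\log\{r/(2s)\}\le1+\min(b,Cnr^2).$$
For small $\beta$, the choices $r=1$ and $r=2e^4s$ give $b\ge\frac14\log(1/\epsilon)$ and $n\ge2/\epsilon$.

*The dimension term.* Return to (S10) with $m=1$. Let $g_j(\gamma)$ be $1/2$ minus the error of $\phi_j$. This function is continuous. It is odd, because replacing $\gamma$ by $-\gamma$ exchanges the classes.

The Borsuk–Ulam theorem states that a continuous odd map from the unit sphere of $\mathbb R^{p_1}$ to $\mathbb R^k$ has a zero if $k<p_1$. If the list had fewer than $p_1$ classifiers, all of them would therefore have error $1/2$ at some $\gamma$. The Bayes error is a constant below $1/2$, so this is impossible for small $c$. Thus $2^b\ge p_1\ge p^{1/M}$.

Averaging the bounds on $b$ gives $b\ge cH(\epsilon)$. Averaging $n\ge2\eta^2/\epsilon$ and $n\ge2/\epsilon$ completes the proof. ∎

*Proof of Proposition 1.* Use (S10) with $m=1$. Let $v$ be the coefficient of $x$ in an affine score. If $v=0$, the error is $1/2$. Otherwise rescale so that $\|v\|=1$, and put $t=v^T\gamma$.

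The class means of the score differ by $2t$, and its variance is at least $\sigma^2(1+t^2)$. Its error is therefore at least $\Phi\{-t_+/(\sigma\sqrt{1+t^2})\}$. The Bayes error is the value at $t=1$, so the excess risk is at least $c(1-t)=c\|v-\gamma\|^2/2$.

For each $\gamma$, some listed classifier has excess risk at most the scheme's expected excess risk. If the constant in the proposition is small, the vectors $v$ thus form a $\sqrt\epsilon$-net of the sphere. Projecting onto $p_1-1$ coordinates and comparing volumes gives $2^b\ge\epsilon^{-(p_1-1)/2}$. ∎

*Proof of Corollary 1.* For the upper bound, apply Theorem 1 with $\epsilon=2/n+d^{2-M}$, for which $H(\epsilon)\le C\log d$. The bound is trivial if this $\epsilon$ exceeds $1/3$. For the lower bound, apply Theorem 2 with $\epsilon=1/(3n)$ and with $\epsilon=d^{2-M}/3$. ∎

## S4. Proof of Theorem 3

We use the Gaussian strong data processing inequality (Polyanskiy & Wu 2024, Chapter 33). If $(g_i,y_i)$ are independent bivariate normal pairs with correlation $\varrho$, and $T$ is conditionally independent of $y$ given $g$, then $I(T;y)\le\varrho^2I(T;g)$. Write TV for total variation distance.

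**Lemma S2.** *Let $U$ be uniform on the unit sphere of $\mathbb R^k$, let $T$ take at most $2^b$ values, and let $z\sim N(0,I_k)$ be independent of $(U,T)$. For every real $s$,*
$$\operatorname{TV}\{(T,sU+z),(T,z)\}\le C(|s|+s^2)\sqrt{(b+1)/k}.$$

*Proof.* Let $R^2\sim\chi_k^2$ be independent of everything else, so that $g=RU$ is standard normal. Replacing $sU+z$ by $y=sg/\sqrt k+z$ costs at most $|s|\,\mathrm E|1-R/\sqrt k|\le|s|\sqrt{2/k}$ in total variation. Strong data processing gives $I(T;y)\le s^2b/k$. The divergence of the law of $y$ from that of $z$ is at most $s^4/(4k)$. Apply Pinsker's inequality to both bounds. ∎

*Proof of Theorem 3.* Put $q_m=p_m-1$, $q=\max(q_1,q_2)$ and $\lambda_m=1+\omega_m$. Complete each $\gamma_m$ measurably to an orthogonal matrix $(\gamma_m,\Gamma_m)$. In these bases,
$$X=\begin{pmatrix}a&\mathbf r^T\\\mathbf c&W\end{pmatrix}.\tag{S13}$$
Given $(\gamma_1,\gamma_2,T,Y)$, the four blocks are independent. The entries of $W$ are independent standard normal, and
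$$a\sim N(Y\theta,\lambda_1\lambda_2),\qquad\mathbf r\sim N(0,\lambda_1I),\qquad\mathbf c\sim N(0,\lambda_2I).$$

Let $\mathcal P_\pm$ be the joint laws given $Y=\pm1$. It suffices to show that their $(T,X)$-marginals are within $C\sqrt{(b+1)/q}$ in total variation. We compare both with intermediate laws.

Define
$$\zeta=\frac{2\theta}{\lambda_1\lambda_2(q_2/\omega_2-q_1/\omega_1)},\qquad t_m=\frac{\zeta\lambda_1\lambda_2q_m}{\omega_m}.$$
By (4.2), $|\zeta|\le C/q$ and $|t_m|\le Cq_m/q$. Also $\theta+t_1=-\theta+t_2$. Denote this value by $\theta^*$.

Start from independent blocks as above, but with $a$ having mean $\theta^*$. Obtain $\mathcal Q_1$ by replacing $\mathbf c$ with $\mathbf c-\zeta\lambda_2W\mathbf r$. Obtain $\mathcal Q_2$ by instead replacing $\mathbf r$ with $\mathbf r-\zeta\lambda_1W^T\mathbf c$. The law of $(\gamma_1,\gamma_2,T)$ is left unchanged.

*Step 1: the intermediate laws are close.* Both log densities contain the term $-\zeta\mathbf c^TW\mathbf r$, which cancels. Hence
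$$\log\frac{\mathrm d\mathcal Q_1}{\mathrm d\mathcal Q_2}=\frac{\zeta^2}2\big(\lambda_1\|W^T\mathbf c\|^2-\lambda_2\|W\mathbf r\|^2\big).$$
Under $\mathcal Q_1$, write $\mathbf c=\mathbf c_0-\zeta\lambda_2W\mathbf r$. Each of $\lambda_1\|W^T\mathbf c_0\|^2$ and $\lambda_2\|W\mathbf r\|^2$ is distributed as $\lambda_1\lambda_2$ times a product of independent $\chi^2_{q_1}$ and $\chi^2_{q_2}$ variables. Their means agree, and their standard deviations are at most $Cq^{3/2}$.

Moreover, $\|W^T(\mathbf c-\mathbf c_0)\|\le C|\zeta|\|W\|_{\rm op}^2\|\mathbf r\|$ has $L^2$ norm at most $C\sqrt q$. Replacing $\mathbf c_0$ by $\mathbf c$ thus changes $\|W^T\mathbf c_0\|^2$ by at most $Cq^{3/2}$ in $L^1$. Therefore
$$\operatorname{TV}(\mathcal Q_1,\mathcal Q_2)\le\mathrm E_{\mathcal Q_1}\Big|\log\frac{\mathrm d\mathcal Q_1}{\mathrm d\mathcal Q_2}\Big|\le Cq^{-1/2}.$$

*Step 2: a shift that the stored bits cannot detect.* Under $\mathcal P_+$, represent $X$ through
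$$X\gamma_2=a_0\gamma_1+\sqrt{\lambda_2}\,z,\qquad X_0:=X\Gamma_2=Z+\sqrt{\omega_1}\,\gamma_1h^T,$$
where $a_0=\theta+\sqrt{\lambda_2\omega_1}\,h_0$. Here $z,Z,h,h_0$ have independent standard normal entries and are independent of $(\gamma_1,\gamma_2,T)$.

Put $\bar h=h/\|h\|$, and let $\rho$ be the component of $\gamma_1$ orthogonal to $X_0\bar h$. Define
$$\rho'=\|X_0\bar h\|^2\rho/q_1,\qquad X'=X+t_1\rho'\gamma_2^T.$$

Given $(\gamma_2,h,h_0,X_0)$, the density of $\gamma_1$ on its sphere is proportional to $\exp(\sqrt{\omega_1}\gamma_1^TX_0h)$. Let $\mathcal F$ be generated by $(\gamma_2,h,h_0,X_0,\gamma_1-\rho)$. Given $\mathcal F$, the length $\|\rho\|$ is fixed, and $U=\rho/\|\rho\|$ is uniform on the unit sphere of the $q_1$-dimensional space orthogonal to $X_0\bar h$.

We have $X'\Gamma_2=X_0$ and
$$X\gamma_2=a_0(\gamma_1-\rho)+\sqrt{\lambda_2}(sU+z),\qquad X'\gamma_2=a_0(\gamma_1-\rho)+\sqrt{\lambda_2}(s'U+z).$$
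The coefficients $s=a_0\|\rho\|/\sqrt{\lambda_2}$ and $s'=s+t_1\|\rho'\|/\sqrt{\lambda_2}$ are $\mathcal F$-measurable. The vector $z$ is independent of $(\mathcal F,U,T)$. Apply Lemma S2 twice, conditionally on $\mathcal F$. The remaining coordinate of $z$ is independent and common to both laws. We obtain
$$\operatorname{TV}\{(T,X),(T,X')\}\le C\sqrt{(b+1)/q_1}\ \mathrm E(|s|+s^2+|s'|+s'^2).\tag{S14}$$

To bound the moments, work in the basis $(\gamma_1,\Gamma_1)$. There $X_0\bar h=(v,g)$, where $g=W\bar h$ and $v=\sqrt{\omega_1}\|h\|+v_0$. The variables $g,v_0,h$ are independent and standard normal. Direct calculation gives
$$\|\rho\|^2=\frac{\|g\|^2}{v^2+\|g\|^2},\qquad\rho'=\frac{(\|g\|^2,\,-vg)}{q_1}.\tag{S15}$$
Thus $\mathrm E\|\rho'\|^2\le Cq/q_1$. Also $\mathrm E\|\rho\|^2\le Cq_1/q$. This is trivial if $q=q_1$, and otherwise follows from $\Pr(v^2<\omega_1q/4)\le C/q$.

Since $a_0$ is independent of $\rho$, we get $\mathrm E(s^2+s'^2)\le Cq_1/q$. The right side of (S14) is therefore at most $C\sqrt{(b+1)/q}$.

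*Step 3: the shifted law is close to $\mathcal Q_1$.* Condition on $(\gamma_1,\gamma_2,T)$. By (S15),
$$\rho'=\big(1,\,-\sqrt{\omega_1}Wh/q_1\big)+\big(\|g\|^2/q_1-1,\,-v_0g/q_1\big).$$
The second vector has mean squared norm $3/q_1$. The first column of (S13) is Gaussian, with covariance at least $I$, and is independent of $(Z,h)$. Dropping the second vector therefore costs at most $C|t_1|/\sqrt{q_1}\le Cq^{-1/2}$ in total variation.

After this change, $a$ has mean $\theta^*$, and $\mathbf c$ has been shifted by $-t_1\sqrt{\omega_1}Wh/q_1$. Given $(\mathbf r,W)$,
$$h\sim N(\sqrt{\omega_1}\,\mathbf r/\lambda_1,\ I/\lambda_1).$$
The shifted $\mathbf c$ is thus conditionally normal, with mean $-\zeta\lambda_2W\mathbf r$ and covariance $\lambda_2I+K$, where
$$K=\frac{t_1^2\omega_1}{\lambda_1q_1^2}WW^T,\qquad\mathrm E\|K\|\le Cq^{-2}q^{3/2}.$$
By the Gaussian divergence formula and Pinsker's inequality, removing $K$ costs at most $C\,\mathrm E\|K\|\le Cq^{-1/2}$. The resulting law is $\mathcal Q_1$.

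Steps 2 and 3 used neither $q_1\ge q_2$ nor the sign of $\theta$. Transposing them, with $-\theta$ and $t_2$, compares $\mathcal P_-$ with $\mathcal Q_2$. The triangle inequality now bounds the distance between the two $(T,X)$-marginals by $C\sqrt{(b+1)/q}$. The error of any rule based on $(T,X)$ differs from $1/2$ by at most half this distance. ∎

## S5. Proof of Theorem 4

Put $q=d-1$ and $\lambda=1+\omega$. We may assume $\lambda\ge144$, since otherwise the bound is trivial for a large absolute $C$. In the coordinates (S13), the Bayes rule is $\operatorname{sign}(a)$.

Let $\sigma$ be the largest singular value of $X$, with unit left and right singular vectors $x=(x_0,x')$ and $y=(y_0,y')$. We first show that
$$\Pr\{\operatorname{sign}(a)\,x_0y_0\le1/6\}\le C\lambda^{-1/2}+Ce^{-cq},\tag{S16}$$
with absolute constants.

Put $\sigma_0=\sqrt{\lambda q}/2$. Outside an event of probability $Ce^{-cq}$, we have $\|W\|_{\rm op}\le3\sqrt q\le\sigma_0/2$ and $\|\mathbf r\|\ge\sigma_0$. Then $\sigma\ge\max(\|\mathbf r\|,\|\mathbf c\|)\ge\sigma_0$. The singular vector equations include
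$$\sigma x'=\mathbf cy_0+Wy',\qquad\sigma y'=\mathbf rx_0+W^Tx'.$$
They imply $\|(x',y')\|\le2\|(x_0,y_0)\|$, and hence $x_0^2+y_0^2\ge2/5$.

Eliminating $x'$ and $y'$ from the other two equations gives
$$\alpha_1x_0=(a+k)y_0,\qquad\alpha_2y_0=(a+k)x_0,$$
where
$$\begin{aligned}\alpha_1&=\sigma-\sigma\,\mathbf r^T(\sigma^2I-W^TW)^{-1}\mathbf r,\\\alpha_2&=\sigma-\sigma\,\mathbf c^T(\sigma^2I-WW^T)^{-1}\mathbf c,\\k&=\mathbf r^T(\sigma^2I-W^TW)^{-1}W^T\mathbf c.\end{aligned}$$
Since $W^TW+\mathbf r\mathbf r^T\preceq\sigma^2I$, we have $\alpha_1\ge0$. Likewise $\alpha_2\ge0$. Because $(x_0,y_0)\ne0$, also $\alpha_1\alpha_2=(a+k)^2$. When $a+k\ne0$, it follows that
$$x_0y_0=\frac{(x_0^2+y_0^2)(a+k)}{\{4(a+k)^2+(\alpha_1-\alpha_2)^2\}^{1/2}}.\tag{S17}$$

Expanding the inverses shows that $|\alpha_1-\alpha_2|+|k|\le\Xi$, where
$$\Xi=\sum_{j\ge0}\frac{|\mathbf r^T(W^TW)^j\mathbf r-\mathbf c^T(WW^T)^j\mathbf c|}{\sigma_0^{2j+1}}+\sum_{j\ge0}\frac{|\mathbf r^T(W^TW)^jW^T\mathbf c|}{\sigma_0^{2j+2}}.$$
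Given $W$, every expression inside an absolute value has mean zero. For the first sum, this uses the equality of the dimensions and of the spikes. The conditional standard deviations are at most $2\lambda\sqrt q\|W\|_{\rm op}^{2j}$ and $\lambda\sqrt q\|W\|_{\rm op}^{2j+1}$, respectively. Summing gives $\mathrm E(\Xi\mid W)\le C\sqrt\lambda$ whenever $\|W\|_{\rm op}\le3\sqrt q$.

The variable $a$ is independent of $(\mathbf r,\mathbf c,W)$ and has density at most $1/\lambda$. Thus $|a|>2\Xi$ outside a further event of probability $C\lambda^{-1/2}$. In that case, (S17) gives $\operatorname{sign}(a)x_0y_0\ge2/(5\sqrt5)>1/6$. This proves (S16).

In the original coordinates, $x_0y_0=\langle xy^T,\gamma_1\gamma_2^T\rangle$. It remains to approximate this inner product from a short record.

The model lies in $\mathcal M$ for some $\kappa$ depending on $(\theta,\omega)$, and $B=\theta\lambda^{-2}\gamma_1\gamma_2^T$. Run training Steps 1–3 with a sufficiently small constant $\epsilon=\epsilon(\theta,\omega)$, and normalize $\tilde B$ to a unit vector $\bar B$. Use an arbitrary unit vector if training fails or $\tilde B=0$. By (S7) and Markov's inequality, for $n\ge C'$,
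$$\Pr\{\|\bar B-\gamma_1\gamma_2^T\|>1/20\}\le\omega^{-1/2}.$$

Draw $G$ uniformly from $\mathcal G_L$, with $L=\lceil\sqrt\omega\rceil$. Store only its index and a rounding $w$ of $G^T\bar B$ with Euclidean error at most $1/(20d)$. Since $\|G\|=d$, this takes at most $C'\log d$ bits. Classify by
$$\operatorname{sign}\langle Gw,\,xy^T\rangle.$$

By (3.1) and Chebyshev's inequality, the sketch changes the inner product by more than $1/20$ with probability at most $800/L$. Rounding changes it by at most $1/20$. Outside the stated events, the total error is at most $3/20<1/6$.

By (S16), this classifier therefore disagrees with the Bayes rule with probability at most $C\omega^{-1/2}$ once $d\ge C'$. The expected excess risk is at most that probability. ∎
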